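# Clique listing in MapReduce: lower bounds for sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication is needed to list the $k$-cliques of a sparse graph in MapReduce, for constant $k\ge 3$. The algorithm of Finocchi, Finocchi, and Fusco communicates $O(mh)$ words for every $k$. Here $m$ is the number of edges and $h=O(\sqrt m)$ is the largest number of neighbors that follow a node in the degree order. Multiway joins communicate $\tilde O(m(m/s)^{k/2-1})$ words with local space $s$.

We prove lower bounds matching these two methods and their direct combination. For $m^{\Omega(1)}\le s\le m$, the optimal worst-case communication is
$$\tilde\Theta\Big(m\cdot\min\Big\{(m/s)^{k/2-1},\; h\cdot\max\{1,h^2/s\}^{(k-3)/2}\Big\}\Big)$$
whenever $k$ is even, $k=3$, or $s\le h^2$. For odd $k\ge5$ and $s>h^2$, the same holds outside an explicit window around the point where the two terms cross. Inside the window, our lower bound on the communication per edge is at least the $11/12$ power of the upper bound, up to polylogarithmic factors.

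The lower bounds are unconditional. They allow randomization, arbitrary messages, and any number of rounds, and they do not charge for the output. The communication bounds also hold with the arboricity in place of $h$. The lower bounds cover listing and counting by enumeration, but not algebraic counting methods.

**Keywords:** clique listing, MapReduce, communication lower bounds, arboricity

## 1 Introduction

Listing small cliques is a basic step in network analysis. On a cluster, much of its cost comes from moving data. A machine can report a clique only after learning enough about its edges, so each edge may have to reach many machines. Large networks are usually sparse, and it is natural to ask how much of this replication sparsity can save.

Two approaches are available in MapReduce. The multiway join of Afrati, Fotakis, and Ullman [2] hashes the nodes into buckets and gives a reducer to each $k$-tuple of buckets. With extra rounds for nodes of large degree [12, 14], it communicates $\tilde O(m(m/s)^{k/2-1})$ words on $m$-edge graphs with local space $s$. The algorithm $\mathtt{FFF}_k$ of Finocchi, Finocchi, and Fusco [7] instead builds, for each node, the subgraph induced by its *high-neighborhood*, the set of neighbors that follow it in the degree order. If these sets have at most $h$ nodes, the analysis in [7] gives communication $O(mh)$. This is $O(m^{3/2})$ on every graph, whatever the value of $k$. In the experiments of [7], each approach wins on some inputs. Could a third approach be polynomially better than both?

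Known lower bounds leave this open for $k\ge4$. Multiway joins are optimal in terms of $m$ and $s$ alone [14], but the hard graphs are dense. On disjoint dense graphs with $h$ nodes each, that argument gives $m(h^2/s)^{k/2-1}$. This bound is vacuous when $s\ge h^2$, which is exactly when high-neighborhoods fit in memory. The closest earlier result is an output-sensitive bound for triangles by Hu and Yi [9], for constant-round algorithms that move edges as indivisible tuples. In our notation it reads $\tilde\Omega(m\min\{h,\sqrt{m/s}\})$. Appendix A reviews further work.

**Our results.** Define
$$R=\min\Big\{(m/s)^{k/2-1},\; h\cdot\max\{1,h^2/s\}^{(k-3)/2}\Big\}.\tag{1}$$
For $s\ge m^{\Omega(1)}$, known techniques combine to give communication $\tilde O(mR)$ in constantly many rounds (Theorem 1). Our contribution is the lower bound for listing (Theorem 2).

- If $k$ is even or $k=3$, every algorithm needs $\tilde\Omega(mR)$ communication in the worst case. When $s\ge h^2$, the better of the two approaches compared in [7] is therefore optimal. For example, with $k=6$, $h=m^{2/5}$, and $s=m^{4/5}$, the answer is $\tilde\Theta(m^{1.4})$, whereas the earlier bounds give only $m^{1.1}$.

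- If $s\le h^2$, the bound $\tilde\Omega(mR)$ holds for every $k$. It exceeds the bound from disjoint dense graphs by a factor of up to $\sqrt s$.

- If $h^2\le s\le m^{1-\varepsilon}$, every $k\ge 3+1/\varepsilon$ requires $\tilde\Omega(mh)$ communication. Thus the $k$-independent guarantee of $\mathtt{FFF}_k$ cannot be improved polynomially anywhere in this range, even if reducers are far larger than high-neighborhoods.

We fall short of a tight bound in one case. For odd $k\ge5$ and $s>h^2$, there is a window of values of $h$ in which we prove a smaller bound, never below $\tilde\Omega(mR^{11/12})$. Outside this window, $\tilde\Omega(mR)$ holds for odd $k$ as well.

## 2 Preliminaries

We use the notation of [7]. The order $\prec$ sorts nodes by degree and breaks ties by label. The sets $\Gamma^+(u)$ and $\Gamma^-(u)$ contain the neighbors of $u$ that follow and precede it, and $G^+(u)$ is the subgraph induced by $\Gamma^+(u)$. Let $\mathcal G(m,h)$ be the class of graphs with at most $m$ edges and with $|\Gamma^+(u)|\le h$ for all $u$. Since $|\Gamma^+(u)|\le2\sqrt m$ always holds, we restrict attention to $1\le h\le\sqrt m$.

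Call a graph *$h$-tame* if each connected component has at most $h$ nodes of degree greater than $h$. Subgraphs of an $h$-tame graph are $h$-tame. In such a graph $|\Gamma^+(u)|\le h$ for all $u$, because either $u$ has degree at most $h$ or all nodes of $\Gamma^+(u)$ have degree greater than $h$.

Throughout, $k\ge3$ is a constant, $m$ is sufficiently large, and
$$j=\lceil k/2\rceil,\qquad r=\lfloor k/2\rfloor .$$
The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$, and $\lesssim$ hide factors polylogarithmic in $m$, which may depend on $k$.

**MapReduce.** A computation consists of rounds of map and reduce *instances* [11]. An instance reads a nonempty string of words, each of $w=\Theta(\log m)$ bits. This string holds an identifier of the instance, including its round, and the key-value pairs that it receives. The instance emits pairs for the next phase and may also *report* sets of $k$ nodes. Its behavior is an arbitrary function of its input and of a shared random string. Any state kept between rounds must be passed on as key-value pairs.

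The *local space* is the largest number of words read by an instance. The *communication* is the total number of words read by all instances in all rounds. For constantly many rounds, this is the total space of [7] up to a constant factor. The input edges are read once at the start, and reports are free.

An algorithm *lists $k$-cliques on $\mathcal G(m,h)$ with local space $s$ and communication $C$* if, on each graph in the class, with probability at least $2/3$ it respects both bounds and reports exactly the $k$-cliques. Repeated reports are allowed. A counting algorithm whose instances enumerate the cliques that they count, as in [2, 7, 18], becomes a listing algorithm at no extra cost.

## 3 Exact listing

We first record the upper bound to be matched. It runs the cheaper of two procedures.

**Global join.** Use $b=\tilde\Theta(\sqrt{m/s})$ buckets and send each edge to $O(b^{k-2})$ reducers. As in [14], cliques containing one of the $O(b)$ nodes of degree above $m/b$ are handled recursively.

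**Joins inside high-neighborhoods.** Build the graphs $G^+(u)$ as in the first two rounds of $\mathtt{FFF}_k$, using sorting so that no key is overloaded. If $G^+(u)$ does not fit in one reducer, list its $(k-1)$-cliques by a multiway join.

Appendix B contains the analysis and all other proofs.

**Theorem 1.** *Fix $\delta>0$ and let $m^\delta\le s\le m$. The $k$-cliques of graphs in $\mathcal G(m,h)$ can be listed in $O(1)$ rounds with local space $s$ and communication $\tilde O(mR)$, where $R$ is given by (1).*

## 4 Lower bounds

**Theorem 2.** *Let $1\le h\le\sqrt m$ and $1\le s\le m$. Consider an algorithm that lists $k$-cliques on $\mathcal G(m,h)$ with local space $s$, in any number of rounds. Its communication is $\tilde\Omega(mR)$, except possibly when*
$$k\ge5\text{ is odd},\qquad s>h^2,\qquad (m/s)^{\frac{(k-1)^2}{2k+2}}<h<(m/s)^{\frac{k-1}{2}}.\tag{2}$$
*In case (2), its communication is $\tilde\Omega(mW)$, where*
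$$W=h^{\frac{k-3}{2k-2}}\,(m/s)^{\frac{k-1}{4}}\;\ge\;R^{11/12}.$$

**From algorithms to edge sets.** A *host* is a graph $H$ with a nonempty multiset $\mathcal Q$ of marked $k$-cliques. For $F\subseteq E(H)$, let $\mathcal Q(F)$ be the number of marked cliques with all their edges in $F$. The host is *$(s,C)$-hard* if
$$\mathcal Q(F)\le |\mathcal Q|\cdot|F|/C\qquad\text{whenever }|F|\le s .$$
The hard input will be a random subgraph of $H$. A short string cannot vouch for many of its edges, however the string was computed. This kind of incompressibility argument is standard in listing lower bounds [10, 14, 17].

**Lemma 1.** *Let $c=30k^2w$. If some $h$-tame host with at most $m$ edges is $(cs,C)$-hard, then listing $k$-cliques on $\mathcal G(m,h)$ with local space $s$ requires communication at least $C/(2c)$.*

**Hubs.** Take a sparse *base* graph $B$ with a multiset $\mathcal K$ of marked $j$-cliques. Add $h\ge k$ *hubs*, adjacent to each other and to all base nodes. Mark the union of each member of $\mathcal K$ with each set of $r$ hubs, so that $|\mathcal Q|=\Theta(|\mathcal K|h^r)$. If $B$ has maximum degree $\Delta$, this host is $(\Delta+h)$-tame. For $k=3$ and a random base, it is essentially the triangle instance of Hu and Yi [9].

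Let $N(x,f)$ be the largest number of members of $\mathcal K$ in a subgraph of $B$ with at most $x$ nodes and at most $f$ edges.

**Lemma 2.** *Every set $F$ of $f\ge1$ edges of this host satisfies*
$$\mathcal Q(F)\lesssim\max_{1\le y\le Y}\;y^r\,N(f/y,\,f),$$
*where $Y=h$ if $k=3$, and $Y=\min\{h,\sqrt{2f}\}$ if $k\ge4$.*

The even split between base and hubs is what makes the construction work for larger $k$. A reducer that holds $y$ hubs has room for about $s/y$ base nodes. If the number of marked base cliques grows like the $j$-th power of the number of nodes, the reducer sees a number of cliques proportional to $y^r(s/y)^j$. For $j=r$, no choice of $y$ helps. We therefore need bases in which no set of nodes, however carefully chosen, contains too many marked cliques. For odd $k$, we must also use the limit on the number of base edges. Two different bases cover the two ranges of $s$.

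**Random base.** For small reducers we use the random graph $G(n,p)$ with $n=\lceil h/p\rceil$. The density $p$ depends on the local space. We add hubs and take disjoint copies to reach about $m$ edges.

**Lemma 3.** *Let $k\ge4$, $s\ge1$, and $p=s^{-1/(k-2)}$. Let $h$ be an integer with $\ln m\le h\le\sqrt{pm}$. There is an $O(h)$-tame host with $O(m)$ edges that is $(s,C)$-hard for*
$$C=\tilde\Omega\big(m\,h^{k-2}/s^{(k-3)/2}\big).$$

**Grouped base.** Large reducers call for a large base, but a large sparse random graph has few cliques. We therefore plant them, by choosing random groups of about $g$ nodes and turning each group into a clique. For even $k$ we take $g=1$, so groups have constant expected size. For odd $k$, a larger $g$ puts each base edge in more marked cliques, but also makes it more profitable to load whole groups. The quantity $W$ balances these two effects.

**Lemma 4.** *Let $1\le s\le m$, and let $h$ be an integer with $\ln m\le h\le\sqrt m$. There is an $\tilde O(h)$-tame host with $\tilde O(m)$ edges that is $(s,C)$-hard for*
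$$C=\begin{cases}\tilde\Omega\big(m\min\{h,\ (m/s)^{k/2-1}\}\big)&\text{if $k$ is even,}\\[2pt] \tilde\Omega\big(m\min\{h,\ (m/s)^{k/2-1},\ W\}\big)&\text{if $k$ is odd.}\end{cases}$$

**Discussion.** The lower bounds hold even if the algorithm knows the host in advance. They also allow the inputs of the instances to be prepared by a party that sees the entire graph. Degree labels, better node orders, and load-balancing statistics therefore cannot circumvent them. We note two consequences.

**Corollary 1.** *Fix $\varepsilon>0$ and $k\ge3+1/\varepsilon$. If $h^2\le s\le m^{1-\varepsilon}$, then listing $k$-cliques on $\mathcal G(m,h)$ with local space $s$ requires communication $\tilde\Omega(mh)$.*

**Corollary 2.** *Theorems 1 and 2 remain true for the class of graphs with at most $m$ edges and arboricity at most $h$, with $O(\log m)$ rounds in Theorem 1.*

## 5 Concluding remarks

For $s\ge m^{\Omega(1)}$ and outside the window (2), we have determined the worst-case communication of clique listing in terms of size, sparsity, and local space, up to polylogarithmic factors. The optimum is attained by a multiway join, applied either to the whole graph or inside the high-neighborhoods of [7].

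The first open case is $k=5$ with $h=(m/s)^{3/2}$ and $s$ much larger than $h^2$. There the answer lies between $\tilde\Omega(mh^{11/12})$ and $\tilde O(mh)$. Closing this gap by our method seems to need a large base of degree $h$ whose edges lie in polynomially many triangles, but which has no dense local pieces. Our hosts also rely on nodes of large degree, so they do not settle the problem in terms of the maximum degree. Finally, the proofs say nothing about algorithms that count cliques without identifying them.

## Appendix A: extended related work

Afrati et al. [1] bound the replication of one-round algorithms whose assignment of edges to reducers is fixed in advance. Koutris, Beame, and Suciu [14] prove multi-round lower bounds for joins and match them for cliques. Ketsman, Suciu, and Tao [12] extend the upper bound to all patterns. Related listing lower bounds are known for external memory [16] and for distributed networks [4, 10, 17]. These works do not determine the dependence on arboricity.

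The triangle bound of Hu and Yi [9] is stated as a load of $\tilde\Omega(\min\{(\mathrm{IN}+\mathrm{OUT})/P,\ \mathrm{IN}/P^{2/3}\})$ on $P$ machines. We take from it the idea of joining a sparse random graph completely to a small set of nodes. For $k=3$, our theorem only removes restrictions on the model. The new ingredients for $k\ge4$ are the even split between base and hubs, the choice of the two bases, and the bounds on all their small subgraphs.

On graphs of arboricity $\alpha$, sequential listing takes $O(m\alpha^{k-2})$ time [6], and this is conditionally optimal [13]. Such time bounds do not imply communication bounds, since local computation is unrestricted. Biswas et al. [5] count $k$-cliques of $n$-node graphs in parallel with total space $O(m\alpha^{k-2})$, or $O(n\alpha^2)$ with local space $\Omega(\alpha^2)$. Liu and Seshadhri [15] achieve $O(m\alpha)$ for triangles in constantly many rounds.

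## Appendix B: proofs

### Tools from the literature

**Fact I** (Chernoff bound). *If $Z$ is a sum of independent random variables with values in $[0,M]$, then $\Pr\{Z>2\mathrm E[Z]+tM\}\le e^{-t}$ for all $t\ge0$.*

This follows from $\mathrm E[e^{Z/M}]\le e^{(e-1)\mathrm E[Z]/M}$ and Markov's inequality.

**Fact II** (reverse Markov inequality). *If $0\le Z\le M$ and $\mathrm E[Z]=\pi M$, then $\Pr\{Z\ge \mathrm E[Z]/2\}\ge\pi/2$.*

**Fact III.** *For $t\ge2$, a graph with $f$ edges has at most $(2f)^{t/2}$ cliques on $t$ nodes.*

Indeed, if $A$ is its adjacency matrix, their number is at most $\operatorname{tr}A^t\le(\operatorname{tr}A^2)^{t/2}$.

**Fact IV** [8]. *With local space $m^{\Omega(1)}$, one can sort $m^{O(1)}$ items and compute their prefix sums in $O(1)$ rounds and linear communication, with high probability.*

As usual, these primitives let us rank items within a key, make prescribed numbers of copies of items, and join two tables on a key. Each operation takes $O(1)$ rounds and communication linear in its input and output. Fact IV is used only for upper bounds.

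In the lower bounds we write $\Lambda=2k^2\ln m$.

### Exact listing

**Proof of Theorem 1.** We achieve each of the two terms in (1).

*Joins inside high-neighborhoods.* Generate all triples $(u,x,y)$ with $x,y\in\Gamma^+(u)$ and $x\prec y$. There are at most $mh$ of them. A join with the edge list keeps those for which $xy$ is an edge.

Cut each $\Gamma^+(u)$ into at most $t=\lceil h/z\rceil$ buckets of at most $z=\Theta(\sqrt s)$ consecutive nodes. For each $u$ and each sequence $c_1\le\dots\le c_{k-1}$ of buckets, a reducer receives the edges of $G^+(u)$ between buckets $c_i$ and $c_{i'}$, for all $i<i'$. It reports the cliques $u\prec x_1\prec\dots\prec x_{k-1}$ with $x_i$ in bucket $c_i$.

Each reducer reads $O(z^2)\le s$ words, for a suitable constant in $z$. Each triple goes to $O(t^{k-3})$ reducers. The communication is $O(mh\max\{1,h^2/s\}^{(k-3)/2})$.

*Global join.* Let $b=\Theta(\sqrt{(m/s)\log m})$ be an integer, with a sufficiently large constant. We show by induction on $k\ge2$ that communication $O(mb^{k-2})$ suffices on every graph with at most $m$ edges. For $k=2$, report the edges.

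For $k\ge3$, call a node *heavy* if its degree exceeds $m/b$. There are at most $2b$ heavy nodes. A clique contains one exactly when its last node in $\prec$ is heavy. For each heavy $v$ in parallel, extract the graph induced by $\Gamma^-(v)$, list its $(k-1)$-cliques, and append $v$ to each report. This costs $O(b(m+mb^{k-3}))=O(mb^{k-2})$.

Now delete the heavy nodes and choose independent uniform colorings $\chi_1,\dots,\chi_k$ of the nodes with $b$ colors. Reducer $(c_1,\dots,c_k)$ receives each edge $x\prec y$ such that $\chi_i(x)=c_i$ and $\chi_{i'}(y)=c_{i'}$ for some $i<i'$. It reports the cliques $x_1\prec\dots\prec x_k$ with $\chi_i(x_i)=c_i$ for all $i$. Each edge goes to $O(b^{k-2})$ reducers.

To bound the local space, fix a reducer and a pair $i<i'$. Let $a_y$ count the neighbors $x$ of $y$ with $\chi_i(x)=c_i$. Degrees are at most $m/b$, and $m/b^2\ge\log m$. By Fact I, with high probability every $a_y$ is $O(m/b^2)$, and
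$$\sum_ya_y=\sum_{x:\,\chi_i(x)=c_i}\deg(x)=O((m/b)\log m).$$
Expose $\chi_{i'}$ and apply Fact I again. The sum of $a_y$ over nodes with $\chi_{i'}(y)=c_{i'}$ is $O((m/b^2)\log m)$ with high probability. The reducer thus reads at most $s$ words. A union bound covers the polynomially many reducers in all recursive calls. ∎

### Lower bounds

**Proof of Lemma 1.** Let $\eta=1/(10k^2)$. Form $G$ by deleting each edge of $H$ independently with probability $\eta$. Since $H$ is $h$-tame, $G\in\mathcal G(m,h)$. A marked clique is destroyed with probability at most $\binom k2\eta\le1/20$. Hence at least half of $\mathcal Q$ survives with probability at least $9/10$.

Fix the shared random string, which is independent of $G$. For a possible input $z$ of an instance, let $|z|$ be its length in words. Let $F(z)$ be the set of node pairs contained in the sets reported on input $z$. This set does not depend on $G$. If $|F(z)|>c|z|$, then
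$$\Pr\{F(z)\subseteq E(G)\}\le(1-\eta)^{c|z|}\le e^{-3w|z|}.$$
There are $2^{wt}$ strings of $t$ words, and $\sum_{t\ge1}2^{wt}e^{-3wt}\le1/10$ for $w\ge2$. So, with probability at least $9/10$,
$$F(z)\subseteq E(G)\ \text{ implies }\ |F(z)|\le c|z|,\qquad\text{for every string }z.\tag{3}$$

The algorithm succeeds with probability at least $2/3$. Thus there is a successful run in which (3) holds and half of $\mathcal Q$ survives. Let $z_1,z_2,\dots$ be the inputs of its instances. All reports are correct, so $F(z_i)\subseteq E(G)$ and $|F(z_i)|\le c|z_i|\le cs$. Every surviving marked clique is reported. By hardness,
$$\frac{|\mathcal Q|}2\le\sum_i\mathcal Q(F(z_i))\le\frac{|\mathcal Q|}{C}\cdot c\sum_i|z_i| .$$
The communication $\sum_i|z_i|$ is therefore at least $C/(2c)$. ∎

**Proof of Lemma 2.** For a base node $v$, let $d_v$ be the number of hubs joined to $v$ by edges of $F$, and let $y_v=\min\{d_v,Y\}$. Consider $K\in\mathcal K$ with all its edges in $F$.

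For each $v\in K$, at most $d_v^r\le h^r$ sets of $r$ hubs extend $K$ within $F$. If $k\ge4$, then $r\ge2$, and Fact III also bounds their number by $(2f)^{r/2}$. So $K$ has at most $y_K^r$ extensions, where $y_K=\min_{v\in K}y_v$.

If $K$ has an extension, then $y\le y_K<2y$ for a power of two $y\in[1,Y]$. All nodes of $K$ then belong to the set $\{v:d_v\ge y\}$, which has at most $f/y$ elements. The cliques $K$ with this value of $y$ contribute at most $(2y)^rN(f/y,f)$. Sum over the $O(\log m)$ values of $y$. ∎

The next claim passes from edge counts to clique counts by removing nodes of small degree, as in [6].

**Claim 1.** *Let $0<p\le1$, and suppose that every set of $x$ nodes of $B$ spans at most $px^2+\Lambda x$ edges, for every $x$. Fix $t\ge2$. In a subgraph of $B$ with at most $x$ nodes and at most $f$ edges, the number of $t$-cliques is*
$$O\Big(x\prod_{i=1}^{t-1}(p^ix+\Lambda)\Big)\qquad\text{and also}\qquad O\Big(f\prod_{i=1}^{t-2}(p^i\sqrt{pf}+\Lambda)\Big).$$

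**Proof.** We prove the first bound by induction, starting from the trivial case $t=1$. Every subgraph on at most $x$ nodes has average degree at most $d=2px+2\Lambda$. Repeatedly removing a node of minimum degree gives an order in which each node has at most $d$ later neighbors. Count each clique at its first node, and apply the induction hypothesis to the later neighbors of that node. The total is
$$O\Big(xd\prod_{i=1}^{t-2}(p^id+\Lambda)\Big)=O\Big(x\prod_{i=1}^{t-1}(p^ix+\Lambda)\Big).$$

For the second bound, any $z$ nodes of the subgraph span at most
$$\min\{f,pz^2\}+\Lambda z\le z\sqrt{pf}+\Lambda z$$
of its edges. So there is an order in which each node $v$ has $d_v\le d'=2\sqrt{pf}+2\Lambda$ later neighbors. By the first bound for $t-1$, node $v$ is first in $O(d_v\prod_{i=1}^{t-2}(p^id'+\Lambda))$ cliques. Finally, $\sum_vd_v\le f$. ∎

**Proof of Lemma 3.** *Choosing the base.* Let $n=\lceil h/p\rceil$. The hypotheses give $p\ge1/m$ and $nh\le2h^2/p\le2m$. Draw $B$ from $G(n,p)$ and mark all its $j$-cliques.

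By Fact I and union bounds, the following two properties hold except with probability $O(me^{-\Lambda})$:

- every set of $x$ nodes spans at most $px^2+\Lambda x$ edges;
- all degrees are at most $2pn+\Lambda=O(h)$.

By Fact II, $|\mathcal K|\ge\frac12\binom njp^{\binom j2}$ with probability at least $\frac12p^{\binom j2}\ge\frac12m^{-k^2}$. This exceeds the failure probability above, so we can fix $B$ with all three properties.

Add $h$ hubs. The host is $O(h)$-tame and has $O(nh)$ edges. Put $\pi=p^{\binom{j-1}2}$. Since $np\ge h$ and $j+r=k$,
$$|\mathcal Q|=\Omega\big(n\,(np)^{j-1}\pi\,h^r\big)=\Omega\big(nh\cdot h^{k-2}\pi\big).\tag{4}$$

*Bounding small edge sets.* We show that every set $F$ of $f\le s$ edges satisfies
$$\mathcal Q(F)\lesssim f\,s^{(k-3)/2}\pi.\tag{5}$$
By Lemma 2 and Claim 1, $\mathcal Q(F)\lesssim f\max_y\min\{A_1,A_2\}$, where $1\le y\le\sqrt{2s}$ and
$$A_1=y^{r-1}\prod_{i=1}^{j-1}\big(p^is/y+1\big),\qquad A_2=y^r\prod_{i=1}^{j-2}\big(p^i\sqrt{ps}+1\big).$$
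For $i\le j-2$ we have $i\le(k-2)/2$. Hence $p^i\ge s^{-1/2}$ and $p^is/y\ge1/\sqrt2$. It follows that
$$A_1=O\big(\pi\,s^{j-2}\,y^{r-j+1}\,(p^{j-1}s/y+1)\big).$$

If $k=2j$, then $r=j$ and $p^{j-1}s=\sqrt s$. So $A_1=O(\pi s^{j-2}(\sqrt s+y))=O(\pi s^{(k-3)/2})$.

If $k=2j-1$, then $r=j-1$, $(k-3)/2=j-2$, and $s=p^{-(2j-3)}$. Set
$$y_0=p^{-(j-2)}=p^{j-1}s=\sqrt{ps}.$$
For $y\ge y_0$ we get $A_1=O(\pi s^{j-2})$. For $y<y_0$, we use $p^iy_0\ge1$ for $i\le j-2$ to get
$$A_2=O\big(y_0^{j-1}\cdot y_0^{j-2}\pi\big)=O(\pi s^{j-2}).$$
This proves (5).

*Taking copies.* Take $\lceil m/(nh)\rceil$ disjoint copies of the host. Their union is $O(h)$-tame and has $O(m)$ edges. By (4), it has $\Omega(mh^{k-2}\pi)$ marked cliques. Inequality (5) is linear in $f$, so it holds for the union by summing over the copies. Dividing the two bounds gives the stated hardness. ∎

**Proof of Lemma 4.** *Choosing the base.* Let $g\in[1,h]$ be a real parameter. Take $n=\lceil m/h\rceil$ nodes and $T=\lceil m/g^2\rceil$ groups. Note that $g\le n$ and $Tg^2\le2m\le2n^2$.

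Place each node in each group independently with probability $g/n$. Two nodes are adjacent in $B$ if they share a group. The multiset $\mathcal K$ consists of the $j$-subsets of each group.

By Fact I and union bounds, the following hold except with probability $O(m^2e^{-\Lambda})$.

- **(a)** Every group has at most $2g+\Lambda$ nodes. Every node lies in at most $2Tg/n+\Lambda$ groups. Every pair of nodes lies in at most $4+\Lambda$ groups.
- **(b)** Between any $x$ nodes and any $t$ groups there are at most $2gxt/n+\Lambda(x+t)$ memberships.
- **(c)** For any set of $x$ nodes, at most $2T(gx/n)^j+\Lambda x$ groups contain $j$ or more of them.

For (b), each of the at most $n^xT^t$ choices fails with probability at most $e^{-\Lambda(x+t)}$. For (c), the groups are independent, and each contains $j$ of the given nodes with probability at most $(gx/n)^j$. Each of the at most $n^x$ sets therefore fails with probability at most $e^{-\Lambda x}$.

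By Fact II, $|\mathcal K|\ge\frac12T\binom nj(g/n)^j$ with probability at least $\frac12(g/n)^j$. This again exceeds the failure probability, so we fix $B$ with all these properties. By (a), its degrees are $\tilde O(g\cdot h/g)=\tilde O(h)$. After adding $h$ hubs, the host is $\tilde O(h)$-tame, has $\tilde O(m)$ edges, and satisfies
$$|\mathcal Q|=\Omega(m\,g^{j-2}h^r).\tag{6}$$

*Bounding subgraphs of the base.* Writing $a=gx/n$, we claim that
$$N(x,f)\lesssim xg^{j-1}+\min\big\{Ta^j,\ f(1+a)^{j-2}\big\}.\tag{7}$$
The right side increases with $x$. It thus suffices to consider a subgraph with at most $f$ edges whose node set $X$ has size exactly $x$.

Call a group *rich* if it has more than $4a+2\Lambda$ nodes in $X$. Suppose there are $t$ rich groups, with $I$ memberships in $X$ in total. By (b),
$$I\le t(2a+\Lambda)+\Lambda x\le I/2+\Lambda x,$$
so $I\le2\Lambda x$. By (a), rich groups contribute at most $I(2g+\Lambda)^{j-1}\lesssim xg^{j-1}$ marked cliques.

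Every other group has $\tilde O(1+a)$ nodes in $X$. We bound the total contribution of these groups in two ways.

- If $a\ge1$, there are at most $T$ of them, and they contribute $\tilde O(Ta^j)$. If $a<1$, property (c) gives $\tilde O(Ta^j+x)$. The extra term $x$ is absorbed by $xg^{j-1}$.
- By (a), each edge of the subgraph lies in $\tilde O(1)$ groups. In a group that is not rich, it extends to $\tilde O((1+a)^{j-2})$ marked cliques within $X$. The contribution is thus $\tilde O(f(1+a)^{j-2})$.

This proves (7).

*Bounding subgraphs of the host.* Let $F$ have $f\le s$ edges, and put $\sigma=s/m$. Apply Lemma 2, writing $y=\theta h$ with $0<\theta\le1$. For $x=f/y$ we have $a\le gf/(\theta m)\le g\sigma/\theta$. Substituting (7) and dividing by (6) gives
$$\frac{\mathcal Q(F)}{|\mathcal Q|}\lesssim\frac fm\Big(\frac gh+\max_{0<\theta\le1}\mu(\theta)\Big),\tag{8}$$
where
$$\mu(\theta)=\min\Big\{\sigma^{j-1}\theta^{r-j},\ \ \theta^r\Big(\frac1g+\frac\sigma\theta\Big)^{j-2}\Big\}.$$

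If $k$ is even, then $r=j$ and $\mu(\theta)\le\sigma^{j-1}=\sigma^{k/2-1}$. Taking $g=1$ proves the lemma.

If $k$ is odd, then $r=j-1$, and up to a constant factor $\mu(\theta)$ is at most
$$\min\big\{\sigma^{j-1}/\theta,\ \theta^{j-1}g^{-(j-2)}\big\}+\min\big\{\sigma^{j-1}/\theta,\ \theta\sigma^{j-2}\big\}.$$
Bound the first minimum by the geometric mean with weights $(j-1)/j$ and $1/j$, and the second by the ordinary geometric mean. In both cases $\theta$ cancels, leaving
$$\mu(\theta)=O\big(\sigma^{(j-1)^2/j}g^{-(j-2)/j}+\sigma^{k/2-1}\big).$$

Let $g_0=h^{j/(2j-2)}\sigma^{(j-1)/2}$. Then $g_0\le h$ and
$$\sigma^{(j-1)^2/j}g_0^{-(j-2)/j}=g_0/h=1/W .$$
Choose $g=\max\{1,g_0\}$. The expression in parentheses in (8) becomes $O(1/h+1/W+\sigma^{k/2-1})$, as required. ∎

**Proof of Theorem 2.** Reading the input already costs $\Omega(m)$ on a matching with $m$ edges. So there is nothing to prove when the claimed bound is $\tilde O(m)$.

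Let $\lambda$ be a sufficiently large power of $\log m$. We apply Lemmas 3 and 4 with $m_0=m/\lambda$, $s_0=cs$, and an integer $h_0\le h/\lambda$, where $c$ is as in Lemma 1. The resulting hosts are $h$-tame and have at most $m$ edges, so Lemma 1 applies to them. All our bounds are minima of fixed powers of the parameters, so this rescaling loses only polylogarithmic factors.

*Case 1: $k\ge4$ and $s\le h^2$.* Put $p=s_0^{-1/(k-2)}$ and $h_1=\min\{h/\lambda,\sqrt{pm_0}\}$. Then
$$\frac{h_1^{k-2}}{s_0^{(k-3)/2}}=\min\Big\{\frac{(h/\lambda)^{k-2}}{s_0^{(k-3)/2}},\ \Big(\frac{m_0}{s_0}\Big)^{k/2-1}\Big\}=\tilde\Theta(R).$$
Set $h_0=\lfloor h_1\rfloor$. If $h_0<\ln m_0$, then $R=\tilde O(1)$. Otherwise Lemmas 3 and 1 give $\tilde\Omega(mR)$.

*Case 2: $k=3$ or $s>h^2$.* Here $R=\min\{h,(m/s)^{k/2-1}\}$. Set $h_0=\lfloor h/\lambda\rfloor$, so that $h_0\le\sqrt{m_0}$. If $h_0<\ln m_0$ or $s_0>m_0$, then $R=\tilde O(1)$. Otherwise Lemmas 4 and 1 give $\tilde\Omega(mR)$ for even $k$, and $\tilde\Omega(m\min\{R,W\})$ for odd $k$.

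For $k=3$ we have $W=\sqrt{m/s}\ge R$. For odd $k\ge5$,
$$W<h\iff h>(m/s)^{\frac{(k-1)^2}{2k+2}},\qquad\quad W<(m/s)^{k/2-1}\iff h<(m/s)^{\frac{k-1}2}.$$
So $W<R$ exactly in the window (2). Finally, $h\ge R\ge1$ and $m/s\ge R^{2/(k-2)}$, which give
$$W\ge R^{\frac{k-3}{2k-2}+\frac{k-1}{2k-4}}=R^{1-\frac{k-3}{2(k-1)(k-2)}}\ge R^{11/12}$$
for $k\ge5$. ∎

**Proof of Corollary 1.** The hypotheses give
$$h\le m^{1/2}\le m^{\varepsilon(k-3)/2}\le(m/s)^{(k-3)/2}.$$
The exponent $(k-3)/2$ is smaller than both $k/2-1$ and $(k-1)^2/(2k+2)$. Since $s\ge h^2$, it follows that $R=h$ and that (2) fails. Apply Theorem 2. ∎

**Proof of Corollary 2.** An acyclic orientation with out-degrees at most $h$ splits the edges into at most $h$ forests. Hence every graph in $\mathcal G(m,h)$ has arboricity at most $h$, and the lower bounds carry over.

For the upper bound, repeatedly remove all nodes of current degree at most $4h$, as in [3]. Each step removes at least half of the remaining nodes. By Fact IV, it takes $O(1)$ rounds and $O(m)$ communication. After $O(\log m)$ steps, order the nodes by removal time, breaking ties by label. Each node has at most $4h$ later neighbors, which is all that the joins inside high-neighborhoods require. The global join works on every graph. ∎
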